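# A short proof of a corrected limit theorem for bootstrap "bumping"

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bumping approximates the minimizer of a criterion by the best of $B$ bootstrap estimates. Tibshirani and Knight stated that the two are asymptotically equivalent if the rescaled criterion converges locally uniformly in distribution, the rescaled minimizer is tight, the limit has a unique minimum, and the bootstrap law has an approximate density that is locally bounded below. That statement is false as printed, for two separate reasons. Under the same hypotheses, we show that the limiting probability of error equals the probability that the rescaled bumping estimate escapes to infinity. Equivalence therefore holds for every sequence $B_n\to\infty$ exactly when there is no escape, which is automatic for convex criteria. The proof is one inequality followed by the portmanteau theorem.

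Key words and phrases: argmin, bootstrap, portmanteau theorem, random search

## 1 Introduction

Bootstrap estimates can serve as trial points in a minimization. Beran & Millar (1987) studied stochastic search of this kind, and Tibshirani & Knight (1997) developed it into a method of model search called *bumping*. For linear regression, Dümbgen, Samworth & Schuhmacher (2011) gave conditions under which the nearest of $B_n\to\infty$ bootstrap estimates is within $o_p(n^{-1/2})$ of the true parameter.

Having a good candidate does not ensure that a good candidate is selected. The theorem in section 6.2 of Tibshirani & Knight (1997) addresses selection: it asserts that the bumping estimate is close to the exact minimizer. Its proof is a sketch, which refers for the decisive step to the proof of Theorem 2.7 of Kim & Pollard (1990). We know of no complete earlier proof.

In fact the printed statement cannot be proved. The selected candidate may drift to infinity. Even when it does not, a fixed number of candidates need not give an exceptional probability tending to zero.

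In this paper we keep the original three hypotheses and compute the limiting probability of error exactly. This yields the intended conclusion, with the second defect repaired, under a no-escape condition that is both necessary and sufficient. The proof is short because it never locates either estimate. It shows that both lie in one sublevel set of the criterion, and that this set has small diameter within a given large ball.

Section 2 sets out the procedure and the original claim. Section 3 contains the counterexamples, the theorem and its proof, and two checkable conditions for no escape. The nonparametric bootstrap and related arguments are discussed in section 4.

## 2 The bumping procedure

Let $\hat\theta_n$ minimize a target criterion over $\mathbb R^k$, and let $\hat\theta_n^{*1},\hat\theta_n^{*2},\ldots$ be bootstrap estimates, possibly computed from a more convenient working criterion. Bumping returns whichever of the first $B$ estimates scores best on the target criterion.

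We work on the scale $t=a_n(\theta-\theta_0)$, for a fixed $\theta_0$ and norming constants $a_n$. The target criterion becomes a random continuous function $Z_n$ on $\mathbb R^k$, with global minimizer $U_n$; both are determined by the data. Given the data, the rescaled candidates $T_n^{*1},T_n^{*2},\ldots$ are independent with common law $Q_n^*$. As in the original theorem, $Q_n^*$ may be any probability measure, random or not. The rescaled bumping estimate is

$$U_{n,B}=\operatorname{argmin}\{Z_n(t):\ t\in\{T_n^{*1},\ldots,T_n^{*B}\}\},$$

with ties broken by any measurable rule. We write $P^*$ for probability given the data, $I(\cdot)$ for an indicator and $\lambda$ for Lebesgue measure.

The hypotheses of Tibshirani and Knight are the following.

(a) There is a random continuous function $Z$ such that $Z_n\to_d Z$ in $C(K)$ for every compact $K\subset\mathbb R^k$.

(b) $U_n=O_p(1)$, and $Z$ almost surely has a unique global minimizer $U$.

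(c) There are random functions $\phi_n^*$ with $\sup_A|Q_n^*(A)-\int_A\phi_n^*\,d\lambda|\to_p0$ such that, for each compact $K$ and $\delta>0$, some $\gamma>0$ satisfies $\liminf_n P[\inf_K\phi_n^*>\gamma]\ge1-\delta$.

Their conclusion concerns a bound on the bootstrap probability of error that holds for all large numbers of candidates. The smallest such bound is

$$\Delta_{n,B}^\epsilon=\sup_{b\ge B}P^*\big[\,|U_n-U_{n,b}|>\epsilon\,\big],$$

which is nonincreasing in $B$. The claim is that for each $\epsilon,\delta>0$ there is a fixed $B$ with

$$P(\Delta_{n,B}^\epsilon>\delta)\to0\quad\text{as }n\to\infty. \tag{1}$$

## 3 Some asymptotic analysis

### 3.1 Two obstacles

In both examples below, $k=1$, $Q_n^*=N(0,1)$ and $Z_n=Z$ for all $n$. Conditions (a) and (c) are then immediate. Let $\Phi$ be the standard normal distribution function.

**Example 1.** *Escape to infinity.*

Put $p(t)=2\Phi(|t|)-1$ and $Z(t)=p(t)\{1-p(t)\}$. The unique minimizer is $U_n=U=0$, so (b) holds. The variables $V_b=p(T_n^{*b})$ are independent and uniform on $(0,1)$, and bumping selects the index minimizing $V_b(1-V_b)$.

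Replacing every $V_b$ by $1-V_b$ changes neither their joint law nor the selected index. Hence $p(U_{n,B})>1/2$ with probability one half. That is,

$$P^*\big[\,|U_n-U_{n,B}|>\Phi^{-1}(3/4)\,\big]=1/2\quad\text{for all }n\text{ and }B.$$

So (1) fails, and letting $B$ grow with $n$ does not help. ◇

**Example 2.** *A fixed number of candidates.*

Put $Z(t)=(t-W)^2$, where $W$ is a standard normal variable determined by the data. Then $U_n=U=W$, so (b) holds, and

$$P^*\big[\,|U_n-U_{n,B}|\le1\,\big]\le B\{\Phi(W+1)-\Phi(W-1)\}.$$

The right side is below $1/2$ when $|W|$ exceeds a constant $c_B$. Thus $P(\Delta^1_{n,B}>1/2)\ge P(|W|>c_B)>0$ for all $n$. So (1) fails even for a quadratic criterion. ◇

### 3.2 The limiting probability of error

The escape seen in Example 1 is measured by

$$\kappa=\lim_{M\to\infty}\ \lim_{B\to\infty}\ \limsup_{n\to\infty}\ \mathrm E\sup_{b\ge B}P^*\big[\,|U_{n,b}|>M\,\big],$$

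where the two outer limits exist by monotonicity. The condition $\kappa=0$ is the counterpart, for the bumping estimate, of the assumption $U_n=O_p(1)$.

The only result on weak convergence that we need is the closed-set part of the portmanteau theorem (Billingsley (1999), Theorem 2.1): if $X_n\to_dX$ in a metric space and $F$ is closed, then $\limsup_nP(X_n\in F)\le P(X\in F)$.

**Theorem.** Suppose that (a), (b) and (c) hold. Then for every $\epsilon>0$,

$$\lim_{B\to\infty}\ \limsup_{n\to\infty}\ \mathrm E\,\Delta_{n,B}^\epsilon=\kappa. \tag{2}$$

Proof:

Let $K=\{t:|t|\le M\}$ with $M\ge\epsilon$. List the closed balls with rational centre and positive rational radius as $D_1,D_2,\ldots$. For a continuous function $z$, define

$$h_j(z)=\min_{i\le j}\ \max_{t\in D_i}z(t),\qquad w(z)=\min_{s,t\in K,\ |s-t|\ge\epsilon}\max\{z(s),z(t)\}.$$

If each of $D_1,\ldots,D_j$ contains one of the first $B$ candidates, then

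$$Z_n(U_n)\le Z_n(U_{n,b})\le h_j(Z_n)\quad\text{for all }b\ge B. \tag{3}$$

If also $h_j(Z_n)<w(Z_n)$ and both points lie in $K$, the definition of $w$ forces $|U_n-U_{n,b}|<\epsilon$. Therefore

$$\Delta_{n,B}^\epsilon\le\sum_{i\le j}\{1-Q_n^*(D_i)\}^B+I\big(h_j(Z_n)\ge w(Z_n)\big)+I(|U_n|>M)+\sup_{b\ge B}P^*\big[\,|U_{n,b}|>M\,\big]. \tag{4}$$

Take expectations and the upper limit in $n$. Then let $B$, $j$ and $M$ tend to infinity, in that order. The terms on the right behave as follows.

1. Fix $i$ and $\delta>0$. By (c) there is $\gamma>0$ with $\liminf_nP[Q_n^*(D_i)\ge\gamma\lambda(D_i)/2]\ge1-\delta$. The $i$th summand thus contributes at most $\delta+\exp\{-B\gamma\lambda(D_i)/2\}$. Since $\delta$ is arbitrary, the first term vanishes as $B\to\infty$.

2. Both $h_j$ and $w$ are 1-Lipschitz for the supremum norm on the compact set $K\cup D_1\cup\cdots\cup D_j$. By (a) and the portmanteau theorem, the second term contributes at most $P[h_j(Z)\ge w(Z)]$. Continuity of $Z$ gives $h_j(Z)\downarrow Z(U)$. Also $Z(U)<w(Z)$ almost surely, because $w(Z)$ is attained at two distinct points, at least one of which is not the unique minimizer. So this probability vanishes as $j\to\infty$.

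3. As $M\to\infty$, the third term vanishes by (b), and the fourth tends to $\kappa$ by definition.

Hence the left side of (2) is at most $\kappa$. For the reverse inequality, the triangle inequality gives

$$\sup_{b\ge B}P^*\big[\,|U_{n,b}|>M+\epsilon\,\big]\le I(|U_n|>M)+\Delta_{n,B}^\epsilon,$$

and we take expectations and the same limits. ◇

We now put the result in the form of the original claim. Example 2 shows that (1) must be relaxed. One can either allow a small exceptional probability or let the number of candidates grow, however slowly.

**Corollary.** Suppose that (a), (b) and (c) hold. Then the following are equivalent:

(i) $\kappa=0$;

(ii) for each $\epsilon,\delta>0$ there is a fixed $B=B_{\epsilon,\delta}$ with $\limsup_nP(\Delta^\epsilon_{n,B}>\delta)\le\delta$;

(iii) for each $\epsilon,\delta>0$ and every sequence $B_n\to\infty$, $P(\Delta^\epsilon_{n,B_n}>\delta)\to0$.

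Proof:

Assume (i). By (2), choose $B$ with $\limsup_n\mathrm E\Delta^\epsilon_{n,B}\le\delta^2$; Markov's inequality then gives (ii). By monotonicity in $B$, (2) also gives $\mathrm E\Delta^\epsilon_{n,B_n}\to0$, and hence (iii).

Conversely, since $0\le\Delta^\epsilon_{n,B}\le1$, (ii) and (2) give $\kappa\le2\delta$ for every $\delta>0$. Finally, if $\kappa>0$, (2) provides $n_1<n_2<\cdots$ with $\mathrm E\Delta^\epsilon_{n_m,m}>\kappa/2$. Taking $B_n=m$ for $n_m\le n<n_{m+1}$ violates (iii). ◇

Statement (iii) is the printed conclusion with $B_n$ in place of a fixed $B$. Statement (ii) matches the original sketch, which itself discards events of probability of order $\delta$. The printed conclusion (1) implies (ii), so $\kappa=0$ holds in every case where the original claim is true.

### 3.3 Ruling out escape

Escape can often be excluded by looking at the criterion alone.

**Proposition.** Suppose that (a), (b) and (c) hold. Then $\kappa=0$ under either of the following conditions.

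(d1) For each $n$, almost surely, all the sets $\{t:Z_n(t)\le r\}$ are connected. This is so if $Z_n$ is convex.

(d2) For each $\delta>0$ there are $M,\eta>0$ such that

$$\limsup_{n\to\infty}P\Big[\inf_{|t|>M}Z_n(t)\le Z_n(U_n)+\eta\Big]\le\delta.$$

Condition (d2) extends the tightness assumed in (b) from the exact minimizer to approximate minimizers. The proposition is not used in proving the theorem, and its proof is in the Appendix.

## 4 Some further issues

### 4.1 The nonparametric bootstrap

Condition (c), with the supremum taken over all Borel sets, never holds for the nonparametric bootstrap: the finite support of $Q_n^*$ has $Q_n^*$-measure one and Lebesgue measure zero. Our proofs use (c) only through the following consequence.

(c′) For each closed ball $D$ of positive radius and each $\delta>0$, some $\gamma>0$ satisfies $\liminf_nP[Q_n^*(D)\ge\gamma]\ge1-\delta$.

The theorem, corollary and proposition therefore hold with (c′) in place of (c).

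To verify (c′), let $\tilde\theta_n$ minimize the working criterion on the full sample, and suppose that $S_n=a_n(\tilde\theta_n-\theta_0)=O_p(1)$. Suppose also that the bootstrap law $\mu_n^*$ of $a_n(\hat\theta_n^{*1}-\tilde\theta_n)$ converges in probability, in the bounded Lipschitz metric, to a fixed law $\mu$ with support $\mathbb R^k$. A nonsingular normal limit is the usual case. Put $f(x)=\min\{1,\operatorname{dist}(x,D^c)\}$. All translates of $f$ are 1-Lipschitz and bounded by one, so

$$Q_n^*(D)\ge\int f(x+S_n)\,d\mu_n^*(x)=g(S_n)+o_p(1),\qquad\text{where } g(s)=\int f(x+s)\,d\mu(x).$$

The function $g$ is continuous and positive, hence bounded away from zero on compact sets. Since $S_n=O_p(1)$, (c′) follows.

### 4.2 Relationship to argmin theorems

The original sketch first places a candidate near the random point $U_n$, and must then exclude better candidates elsewhere. The natural way to complete it is to show, by equicontinuity, that the bumping estimate is an approximate minimizer, and then to apply an argmin theorem. Such theorems are given by Kim & Pollard (1990), who use an almost sure representation, and by van der Vaart & Wellner (1996, Theorem 3.2.2). Ferger (2025) treats whole sets of approximate minimizers. Convergence of each estimate to $U$ in distribution does not control their difference, so this route also needs a joint form of the theorem and an argument for uniformity in $B$.

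Inequality (4) replaces all of these steps. The balls $D_i$ are nonrandom, so no equicontinuity estimate is needed. The functional $w$ compares the two estimates directly, so no joint limit is needed. Uniformity in $B$ is already contained in (3).

The individual ingredients are familiar. The bound $\{1-Q(D)\}^B$ is the basic calculation of random search (Brooks (1958), Solis & Wets (1981)). Applying the portmanteau theorem to a comparison of two extrema is the device in van der Vaart and Wellner's proof. The treatment of (d1) adapts the convexity argument of Hjort & Pollard (1993).

## Appendix: proof of the proposition

We keep the notation of the proof of the theorem.

Assume (d1). Suppose that (3) holds, that $h_j(Z_n)<w(Z_n)$, and that $|U_n|\le M-\epsilon$. The connected set $\{t:Z_n(t)\le h_j(Z_n)\}$ contains $U_n$ and $U_{n,b}$. If these were more than $\epsilon$ apart, the set would contain a point $t$ with $|t-U_n|=\epsilon$. Both $t$ and $U_n$ would lie in $K$, giving $w(Z_n)\le h_j(Z_n)$, a contradiction.

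Thus (4) holds with its last two terms replaced by $I(|U_n|>M-\epsilon)$. Taking limits as before shows that the left side of (2) is zero. Hence $\kappa=0$.

Assume (d2). Fix $\delta$, take the corresponding $M$ and $\eta$, and let $F_n$ be the event in (d2). Put $K=\{t:|t|\le M\}$ and $m(z)=\min_Kz$. Outside $F_n$ we have $U_n\in K$, so $Z_n(U_n)=m(Z_n)$. If in addition (3) holds and $h_j(Z_n)<m(Z_n)+\eta$, then

$$Z_n(U_{n,b})<Z_n(U_n)+\eta<\inf_{|t|>M}Z_n(t),$$

so $U_{n,b}\in K$. Therefore

$$\sup_{b\ge B}P^*\big[\,|U_{n,b}|>M\,\big]\le\sum_{i\le j}\{1-Q_n^*(D_i)\}^B+I\big(h_j(Z_n)\ge m(Z_n)+\eta\big)+I(F_n).$$

The functional $m$ is 1-Lipschitz, and $h_j(Z)\downarrow Z(U)<m(Z)+\eta$ almost surely. The first two terms are therefore handled exactly as in steps 1 and 2 of the proof of the theorem. This gives $\kappa\le\delta$, and $\delta$ is arbitrary. ◇

## References

Beran, R. & Millar, P. W. (1987), 'Stochastic estimation and testing', *Annals of Statistics* **15**, 1131–1154.

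Billingsley, P. (1999), *Convergence of Probability Measures*, 2nd edn, Wiley.

Brooks, S. H. (1958), 'A discussion of random methods for seeking maxima', *Operations Research* **6**, 244–251.

Dümbgen, L., Samworth, R. J. & Schuhmacher, D. (2011), 'Stochastic search for semiparametric linear regression models', arXiv:1106.3520.

Ferger, D. (2025), 'Epi-convergence in distribution of normal integrands with applications to sets of epsilon-optimal solutions', arXiv:2507.16297.

Hjort, N. L. & Pollard, D. (1993), 'Asymptotics for minimisers of convex processes', Statistical research report, University of Oslo.

Kim, J. & Pollard, D. (1990), 'Cube root asymptotics', *Annals of Statistics* **18**, 191–219.

Solis, F. J. & Wets, R. J.-B. (1981), 'Minimization by random search techniques', *Mathematics of Operations Research* **6**, 19–30.

Tibshirani, R. & Knight, K. (1997), 'Model search and inference by bootstrap "bumping"', Technical report, University of Toronto. All our comments refer to the version dated November 18, 1997.

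van der Vaart, A. W. & Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer-Verlag.
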